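\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\bX{\mathbf{X}}
\def\bZ{\mathbf{Z}}
\def\bw{\mathbf{w}}
\def\bmu{\boldsymbol{\mu}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\sT{\mathsf{T}}
\def\ve{\varepsilon}
\def\tr{\mathrm{trace}}
\def\LL{\mathrm{LL}}
\def\Bin{\mathrm{Bin}}

\begin{document}
\title{Rate-Optimal Combined Hypothesis Testing on Arbitrary Graphs and on Erd\H{o}s--R\'enyi Graphs of Every Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider detecting a nonzero mean from independent Gaussian scores of unit variance on a known graph, when the Laplacian smoothness of the mean is unknown. Wang and Yuan gave a test that is rate optimal on Erd\H{o}s--R\'enyi graphs with a fixed edge probability. We construct a test whose price of adaptation, the largest factor lost relative to known smoothness, is within a constant of the smallest possible on every graph. We then find the order in probability of this price, and of the detection boundary, for Erd\H{o}s--R\'enyi graphs with an arbitrary edge probability $p=p_n$. On the whole graph the price is always bounded. On the largest component, with $m$ nodes, it has order $[\log\log(e^e+\min\{m,1/(np-1)_+\})]^{3/8}$. We also exhibit sparse regimes in which the test of Wang and Yuan loses an unbounded factor while the new test does not. The main ingredient is a two-sided estimate of the Laplacian eigenvalue counting function that holds at all scales simultaneously.
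\end{abstract}

\section{Introduction}

In gene set enrichment analysis, weak evidence from related genes is pooled into one test. See, e.g., \cite{Subramanian2005} and \cite{EfronTibshirani2007}. The relations among the genes are often recorded by a pathway, that is, a graph $G=(V,E)$ with $n$ nodes, and neighboring genes can be expected to have similar effects. \cite{WangYuan2016} formalized the problem as follows. One observes independent scores
$$
X_v\sim N(\mu_v,1),\qquad v\in V,
$$
and tests $H_0:\bmu=0$ against $\bmu\ne0$. An effect is easier to detect when $\sum_{(u,v)\in E}(\mu_u-\mu_v)^2$ is small, and a test should benefit from this without knowing the value of the sum.

Wang and Yuan proposed a test $\varphi_T$ based on regularized $\chi^2$ statistics. Their main optimality result (Theorem 4 of their paper) concerns the Erd\H{o}s--R\'enyi model $ER(n,p)$ with $p$ fixed. There $\varphi_T$ performs as well, up to a constant, as any test that knows the smoothness. For other graphs they give a sufficient condition for detection (their Theorem 5), with lower bounds for particular families. Since the nonzero Laplacian eigenvalues are all asymptotically equal when $p$ is fixed, the optimality result does not cover sparse or tree-like pathways.

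We extend it to every sequence $p=p_n$, and to every graph, using a different test. Performance is measured by the \emph{price of adaptation}: the largest factor, over all levels of smoothness, by which the squared separation needed by a test exceeds the minimax rate for known smoothness. On every graph, the best price is comparable to an explicit function of the spectrum, and our test attains it up to a constant. On $ER(n,p_n)$ the best price is bounded in probability for every $p_n$. On the largest component, a natural model of a connected pathway, it has a phase transition. Its order is $(\log\log\log n)^{3/8}$ for fixed $np<1$, and $(\log\log n)^{3/8}$ in the critical window. It is $(\log\log(1/\ve))^{3/8}$ for $np=1+\ve$ with $n^{-1/3}\ll\ve\ll1$, and it is bounded once $\ve$ stays above a positive constant. A new test is needed, because $\varphi_T$ is suboptimal in some of these regimes.

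Several parts of our approach are classical. Minimax testing over a known ellipsoid is treated by \cite{IngsterSuslina2003} and \cite{Baraud2002}. The iterated logarithmic cost of adaptation, and the mixture over frequency blocks that proves it, are due to \cite{Spokoiny1996}. Weighted unions of projection tests appear in \cite{BaraudHuetLaurent2003}. Adaptation costs that depend on the function class have been studied by \cite{JiNussbaum2017}, \cite{SchluttenhoferJohannes2020} and \cite{KotekalGao2023}. For graphs, \cite{KirichenkoVanZanten2017} obtain estimation rates assuming polynomial growth of the eigenvalues, and \cite{Green2021a,Green2021b} obtain testing rates on neighborhood graphs.

Most of our work lies in controlling the spectrum of the random graph. For a fixed mean degree different from one, the limiting spectral distribution has a Lifshitz tail with exponent $1/2$ \citep{KKM2006,HMT2026}. The exponent $2/3$ for eigenvalue counts is known for the continuum random tree \citep{CroydonHambly2008}. The mixing time of the largest component was determined by \cite{FountoulakisReed2008}, \cite{BKW2014}, \cite{NachmiasPeres2008} and \cite{DLP2012}. Our estimate contains both of these known exponents. What it adds, to our knowledge, is simultaneous control of all scales of the finite graph for every $p_n$, including the crossover between the two exponents.

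Section \ref{sec:meth} defines the test. Section \ref{sec:ave} treats random graphs, and Section \ref{sec:spe} treats arbitrary graphs and examples. The proofs are in Section \ref{sec:proof}. We do not seek sharp constants, and we report no numerical experiments.

\section{Methodology}
\label{sec:meth}

Let $L$ be the Laplacian of an unweighted, undirected graph $G$. Denote its eigenvalues by $0=\lambda_1\le\cdots\le\lambda_n$, and let $\bw_1,\ldots,\bw_n$ be corresponding orthonormal eigenvectors. Write
$$
\Theta_G(\eta^2)=\{\bmu:\bmu^\top L\bmu\le\eta^2\},\qquad N_G(s)=\#\{k:\lambda_k\le s\},\qquad \LL(x)=\log\log(e^e+x).
$$
The Type II error of a test $\Psi$ is denoted by $\beta(\Psi;\bmu)$. We fix a significance level $\alpha>0$ and a target error $\beta_0>0$ with $\alpha+\beta_0<1$.

A \emph{profile} is a bounded, nondecreasing, right-continuous function $N:[0,\infty)\to[1,\infty)$, such as $N_G$. With the convention $\eta^2/0=\infty$ for all $\eta\ge0$, put
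$$
r_N^2(\eta^2)=\sup_{s\ge0}\min\{\sqrt{N(s)},\ \eta^2/s\},\qquad r_G^2=r^2_{N_G}.
$$
By monotonicity and right continuity, for $x>0$,
\begin{equation}
\label{eq:inv}
r_N^2(\eta^2)<x\quad\Longleftrightarrow\quad N(\eta^2/x)<x^2.
\end{equation}
Up to constants, $r_G^2(\eta^2)$ is the minimax squared separation over $\Theta_G(\eta^2)$ when $\eta$ is known. See, e.g., \cite{Baraud2002}. We therefore define the price of a test, and the best price, by
$$
\Pi(\Psi;G)=\sup\left\{{\|\bmu\|^2\over r_G^2(\bmu^\top L\bmu)}:\ \beta(\Psi;\bmu)>\beta_0\right\},\qquad \Pi_\ast(G)=\inf_\Psi\Pi(\Psi;G),
$$
where the infimum is over all $\alpha$-level tests. Thus, for all $\eta$ at once, $\Psi$ has error at most $\beta_0$ at each $\bmu\in\Theta_G(\eta^2)$ with $\|\bmu\|^2>\Pi(\Psi;G)\,r_G^2(\eta^2)$.

Adaptation is costly when $N_G$ grows slowly at many different heights. To quantify this, call $\lfloor\log_2N(s)\rfloor$ the \emph{tier} of $s$. For $a\ge1$, say that $s\ge0$ is \emph{$(a,u)$-flat} if
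$$
a^2N(as)\le uN(s).
$$
This is possible only when $u\ge a^2$. Let $M_N(a,u)$ be the number of tiers that contain an $(a,u)$-flat point, and define
$$
\cA(N)=\min\{a\in\{1,2,\ldots\}:\ M_N(a,u)\le e^u\ \text{for all }u>0\},\qquad \cA(G)=\cA(N_G).
$$

We can now describe the test. Number the tiers attained by $N_G$ as $j=1,\ldots,J$, in increasing order. Let $s_j$ be the smallest point of the $j$th tier, and $k_j$ the largest value of $N_G$ on it, so that $k_j<2N_G(s_j)$. Let $P_j$ be the projection onto the span of $\bw_1,\ldots,\bw_{k_j}$. With $a=\cA(G)$, put $u_j=a^2N_G(as_j)/N_G(s_j)$. Let $R_j$ be the rank of $u_j$ in increasing order, with ties broken arbitrarily, and set
$$
\pi_j={1\over5}\left({1\over R_j^2}+{1\over j^2}+{1\over(J+1-j)^2}\right).
$$
The test $\varphi_\ast$ rejects $H_0$ if
$$
\|P_j\bX\|^2>\chi^2_{k_j,\alpha\pi_j}\qquad\text{for some }j,
$$
where $\chi^2_{k,\alpha}$ is the upper $\alpha$ quantile of $\chi^2_k$. Since $\sum_j\pi_j\le\pi^2/10<1$, it has level $\alpha$. It depends only on $G$ and $\alpha$, and needs no simulation. For comparison, $\varphi_T$ rejects when $T_{\max}=\sup_{\lambda\ge0}T_\lambda$ exceeds its upper $\alpha$ null quantile $q_\alpha$, where
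$$
T_\lambda={\bX^\top(I+\lambda L)^{-1}\bX-\tr[(I+\lambda L)^{-1}]\over\{\tr[(I+\lambda L)^{-2}]\}^{1/2}}.
$$

Two families of functions, both set to zero at $s=0$, describe the spectra that we shall meet. For $m\ge1$, $\kappa>0$, $0\le\sigma\le1$ and $d\ge1$, let
$$
f_{m,\kappa,\sigma}(s)=m(s\wedge1)^\kappa e^{-\sqrt{\sigma/s}},\qquad
g_d(s)=\begin{cases}e^{-d/\sqrt s},&0<s<1,\\ e^{-d}(ed/s)^s,&1\le s\le d,\\ 1,&s>d.\end{cases}
$$
For $d<1$ we put $g_d=g_1$.

\begin{proposition}
\label{pr:profile}
(i) Suppose that two profiles and an integer $C\ge2$ satisfy
\begin{equation}
\label{eq:approx}
N(s)\le C\tilde N(Cs)\quad\text{and}\quad\tilde N(s)\le CN(Cs)\qquad\text{for all }s\ge0.
\end{equation}
Then $r_N^2\le Cr_{\tilde N}^2$ and $\cA(N)\le C^2\cA(\tilde N)$.

(ii) $\cA(1+f_{m,\kappa,\sigma})\asymp[\LL(\min\{m,1/\sigma\})]^{1/(2+\kappa)}$, with constants depending only on $\kappa$.

(iii) $\cA(b+ng_d)\le16$ for all $b,n,d\ge1$.
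\end{proposition}

For sequences of random profiles, $N\approx\tilde N$ means that (\ref{eq:approx}) holds with some $C=O_p(1)$. For positive random variables, $Y\asymp_pY'$ means that both $Y/Y'$ and $Y'/Y$ are $O_p(1)$.

\section{Average-Case Analysis}
\label{sec:ave}

Let $G_n\sim ER(n,p)$, where $p=p_n\in(0,1)$ is arbitrary. Let $H_n$ be its largest component, with ties broken by the smallest label. Write
$$
m=|H_n|,\qquad d=np,\qquad\ve=d-1.
$$
When testing on $H_n$, only the scores on $H_n$ are observed. Error probabilities are conditional on the graph. Our main result is the following.

\begin{theorem}
\label{th:er}
For every sequence $p_n\in(0,1)$,
$$
\Pi(\varphi_\ast;G_n)\asymp_p\Pi_\ast(G_n)\asymp_p1,
$$
and, with $1/\ve_+=\infty$ when $\ve\le0$,
$$
\Pi(\varphi_\ast;H_n)\asymp_p\Pi_\ast(H_n)\asymp_p\left[\LL\left(\min\{m,1/\ve_+\}\right)\right]^{3/8}.
$$
\end{theorem}

The theorem rests on a description of the whole spectrum.

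\begin{theorem}
\label{th:spec}
For every sequence $p_n$, $N_{G_n}\approx1+ne^{-d}+ng_d$. Moreover,
\begin{itemize}
\item[(a)] if $\ve n^{1/3}$ is bounded above, then $N_{H_n}\approx1+f_{m,2/3,0}$;
\item[(b)] if $\ve n^{1/3}\to\infty$ and $\ve\to0$, then $N_{H_n}\approx1+f_{m,2/3,\ve^3}$;
\item[(c)] if $\liminf\ve>0$, then $N_{H_n}\approx1+ng_d$.
\end{itemize}
\end{theorem}

In regime (b), the count grows like $s^{2/3}$ for $\ve^3\le s\le1$. This range holds on the order of $\log(1/\ve)$ tiers, and they account for the price. Below $\ve^3$ the count changes too quickly to add to it. The detection boundaries also follow.

\begin{corollary}
\label{co:rate}
The following hold uniformly in $\eta>0$. If $d\le1$, then $r_{G_n}^2(\eta^2)\asymp_p\sqrt n$. If $d\ge1$, then
\begin{equation}
\label{eq:rateG}
r_{G_n}^2(\eta^2)\asymp_p1+\sqrt{ne^{-d}}+\max_{1\le s\le d}\min\left\{\sqrt{ne^{-d}(ed/s)^s},\ \eta^2/s\right\}.
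\end{equation}
In regime (a), $r_{H_n}^2(\eta^2)\asymp_p1+\min\{\sqrt m,m^{3/8}\eta^{1/2}\}$. If $\ve n^{1/3}\to\infty$ and $\ve=O(1)$, then, with $\eta_0^2=\ve^{9/2}\sqrt n$,
\begin{equation}
\label{eq:rateH}
r_{H_n}^2(\eta^2)\asymp_p\begin{cases}\min\{\sqrt m,\ m^{3/8}\eta^{1/2}\}&\text{if }\eta\ge\eta_0,\\ 1+\ve^{-3}\eta^2\log^2(e\eta_0/\eta)&\text{if }\eta\le\eta_0.\end{cases}
\end{equation}
\end{corollary}

When $d\ge(1+c)\log n$ for a fixed $c>0$, the right side of (\ref{eq:rateG}) has order $1+\min\{\sqrt n,\eta^2/d\}$. For fixed $p$ this is the boundary of \cite{WangYuan2016}. Their test, however, cannot replace $\varphi_\ast$ in Theorem \ref{th:er}.

\begin{theorem}
\label{th:sub}
(i) If $d=b\log n$ for a fixed $b\in(0,1]$, then $\log n=O_p(\Pi(\varphi_T;G_n))$.

(ii) If $d>1$ is fixed, then $(\log n/\log\log n)^2=O_p(\Pi(\varphi_T;H_n))$.
\end{theorem}

In both cases the price of $\varphi_\ast$ is $O_p(1)$.

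\section{General Performance Bounds}
\label{sec:spe}

The optimality of $\varphi_\ast$ needs neither randomness of the graph nor a large number of nodes.

\begin{theorem}
\label{th:gen}
There are constants $c,C>0$, depending only on $\alpha$ and $\beta_0$, such that the following hold for every graph $G$.

(i) $c\,\cA(G)\le\Pi_\ast(G)\le\Pi(\varphi_\ast;G)\le C\cA(G)$.

(ii) Let $K$ be the number of components of $G$. Then $\beta(\varphi_\ast;\bmu)\le\beta_0$ whenever $\bmu\in\Theta_G(\eta^2)$ and, for some $s>0$,
$$
\|\bmu\|^2\ge{\eta^2\over s}+C\left[N_G(s)\,\LL\left(\min\left\{{N_G(s)\over K},{n\over N_G(s)}\right\}\right)\right]^{1/2}.
$$
\end{theorem}

Theorem 5 of \cite{WangYuan2016} gives the sufficient condition $\|\bmu\|^2\gg x_\ast$ over $\Theta_G(\eta^2)$, where $x_\ast^2=(\log\log n)\,\tr[(I+x_\ast L/2\eta^2)^{-2}]$. Since $N_G(s)\le4\,\tr[(I+L/s)^{-2}]$, part (ii) with $s=2\eta^2/x_\ast$ gives the same guarantee for $\varphi_\ast$. No assumption on the spectral gap is needed. Part (ii) also gives the extreme rates $\sqrt K$ and $\sqrt n$ without an iterated logarithm.

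The next result locates the weakness of $\varphi_T$: its weights decay too slowly to suppress the noise from the bulk of the spectrum.

\begin{theorem}
\label{th:tmax}
There is a constant $c>0$, depending only on $\alpha$ and $\beta_0$, with the following property. Let $G$ have $n\ge2$ nodes and mean degree $\bar d$, and let $\bw$ be a unit eigenvector of $L$ with eigenvalue $s\in(0,2\bar d]$. If $\rho:=c(s/\bar d)\sqrt{n/\log n}\ge1$, then $\beta(\varphi_T;\sqrt\rho\,\bw)>\beta_0$. In particular, $\Pi(\varphi_T;G)\ge\rho/r_G^2(s\rho)$.
\end{theorem}

\paragraph{Star Graphs.} There are at most three tiers, so $\cA\le2$ and adaptation costs only a constant.

\paragraph{Cycle Graphs.} The eigenvalues $4\sin^2(\pi k/n)$ give $N_G\approx1+f_{n,1/2,0}$. The best price has order $(\log\log n)^{2/5}$, in agreement with \cite{WangYuan2016}.

\paragraph{Lattice Graphs.} On a lattice of side $l$ in a fixed dimension $D$, the eigenvalues are comparable to $(j_1^2+\cdots+j_D^2)/l^2$ for $0\le j_i<l$. Hence $N_G\approx1+f_{n,D/2,0}$, and
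$$
r_G^2(\eta^2)\asymp1+\min\{\sqrt n,(n\eta^D)^{2/(4+D)}\},\qquad\Pi(\varphi_\ast;G)\asymp\Pi_\ast(G)\asymp(\log\log n)^{2/(4+D)}.
$$
For $D\ge5$, apply Theorem \ref{th:tmax} with $s=\lambda_2\asymp n^{-2/D}$. Then $\rho=n^{(D-4)/(2D)+o(1)}$ and $r_G^2(s\rho)=n^{(D-4)/(2D+8)+o(1)}$, so
$$
\Pi(\varphi_T;G)\ge n^{{2(D-4)\over D(D+4)}-o(1)}.
$$
Thus Corollary 2 in the arXiv version of \cite{WangYuan2016} does not hold for $\varphi_T$ when $D\ge5$. By Theorem \ref{th:gen}(ii), the rate stated there is attained by $\varphi_\ast$ in every fixed dimension. Dimension four also appears as a barrier in the analysis of \cite{Green2021a}.

\paragraph{Extremal Graphs.} A graph has at most $1+\log_2n$ tiers, so $\cA(G)=O(\sqrt{\log\log n})$. This order is attained by the disjoint union of cliques of sizes $b,b^2,\ldots,b^b$, as $b\to\infty$. Indeed, its nonzero eigenvalues are the numbers $b^i$, and $N_G(b^i)\asymp b^i$. Each $b^i$ is $(a,a^2)$-flat for $a<b$, and $\log b\asymp\log\log n$.

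\section{Proofs}
\label{sec:proof}

The constants $c,C$ may change from line to line, and ``whp'' means with probability tending to one. Statements about $O_p(1)$ may be proved along a further subsequence of an arbitrary subsequence, and we do so freely. The proofs of Theorems \ref{th:gen} and \ref{th:tmax} use none of the other results.

\begin{proof}[Proof of Proposition \ref{pr:profile}]
(i) The first claim follows from
$$
\min\{\sqrt{N(s)},\eta^2/s\}\le C\min\{\tilde N(Cs)^{1/2},\eta^2/(Cs)\}.
$$
Put $\tilde a=\cA(\tilde N)$ and $a=C^2\tilde a$. If $s$ is $(a,u)$-flat for $N$, then $u\ge16$, and $\tilde s=Cs$ satisfies
$$
\tilde N(\tilde s)\le\tilde N(\tilde a\tilde s)\le CN(as)\le Cua^{-2}N(s)\le C^2ua^{-2}\tilde N(\tilde s).
$$
So $\tilde s$ is $(\tilde a,u/4)$-flat for $\tilde N$, and $a^2/(Cu)\le N(s)/\tilde N(\tilde s)\le C$. Each tier of $\tilde N$ therefore accounts for at most $3+\log_2u$ tiers of $N$. Hence $M_N(a,u)\le(3+\log_2u)e^{u/4}\le e^u$.

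For the other parts, consider $N=b+f$ with $b\ge1$. The points with $f(s)\le b$ occupy at most two tiers. Every other $(a,u)$-flat point satisfies
\begin{equation}
\label{eq:flat}
a^2f(as)\le2uf(s).
\end{equation}

(ii) Let $\Lambda=\LL(\min\{m,1/\sigma\})$ and $a=\lceil C_1\Lambda^{1/(2+\kappa)}\rceil$, where $C_1\ge4$. For $u\ge a^2$, consider the points with $f(s)>1$ that satisfy (\ref{eq:flat}).
\begin{itemize}
\item If $s=\sigma/\ell^2$ with $\ell\ge1$, then $f(as)/f(s)\ge e^{\ell/2}$, so $\ell\le2\log u$. As $f(s)=m\sigma^\kappa\ell^{-2\kappa}e^{-\ell}$, these points occupy $O(\log u)$ tiers.
\item If $s\ge\max\{\sigma,1/a\}$, then $ma^{-\kappa}/e\le f(s)\le m$. This again gives $O(\log u)$ tiers.
\item If $\sigma<s<1/a$, then $a^{2+\kappa}\le2u$, so $\Lambda\le u/2$. As $\max\{1,m\sigma^\kappa/e\}\le f(s)\le m$, these points occupy $O(e^\Lambda)=O(e^{u/2})$ tiers.
\end{itemize}
Since $u\ge C_1^2$, the total is at most $e^u$ when $C_1$ is large.

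Conversely, for any $a\ge1$, every $s\in[\sigma,1]$ is $(a,ea^{2+\kappa})$-flat. By continuity these points occupy at least $\log_2(N(1)/N(\sigma))\ge ce^\Lambda-C$ tiers. Thus $\exp(e\cA^{2+\kappa})\ge ce^\Lambda-C$. Together with $\cA\ge1$, this gives the lower bound.

(iii) Let $h=-\log g_d$, so that $h'(s)=-\log(d/s)$ on $(1,d)$. If $1/4\le s\le d/16$ and $t=4s$, then
$$
h(s)-h(16s)\ge h(t)-h(2t)\ge t\log(d/2t)\ge\log(d/4).
$$
The last step holds by concavity in $t\in[1,d/4]$. Therefore
\begin{equation}
\label{eq:growth}
g_d(16s)\ge(d/4)\,g_d(s),\qquad1/4\le s\le d/16.
\end{equation}
In this range $h(s)\le2d$. For $s\le1/4$ we have $h(16s)\le\max\{h(s)/4,d\}\le h(s)/2$, and for $s\ge d/16$ we have $h(16s)=0$. In every case $g_d(16s)/g_d(s)\ge h(s)/8$. With $a=16$, (\ref{eq:flat}) then forces $h(s)\le u/16$. So $M_N(16,u)\le4+u\le e^u$ for $u\ge256$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:er}]
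By Theorem \ref{th:gen}(i), it suffices to evaluate $\cA(G_n)$ and $\cA(H_n)$. Every sequence has a subsequence in one of the regimes of Theorem \ref{th:spec}. Proposition \ref{pr:profile}(i) and (iii) give $\cA(G_n)=O_p(1)$, and $\cA(H_n)=O_p(1)$ in regime (c). In regimes (a) and (b), use parts (i) and (ii) with $\kappa=2/3$, for which $1/(2+\kappa)=3/8$. In regime (a), $1/\ve_+\ge cn^{1/3}\ge cm^{1/3}$, so $\LL(m)\asymp\LL(\min\{m,1/\ve_+\})$. In regime (b), $\LL(\min\{m,\ve^{-3}\})\asymp\LL(\min\{m,\ve^{-1}\})$.
\end{proof}

The proof of Theorem \ref{th:spec} needs two lemmas. For a function $f$ on the nodes, write $\cE(f)=f^\top Lf$, and let $\cE_\sT(f)$ be the part contributed by the edges of a subgraph $\sT$.

\begin{lemma}
\label{le:det}
Let $s,t>0$.

(i) If $l$ nonzero functions with disjoint supports satisfy $\cE(f)\le s\|f\|^2$, then $N_G(2s)\ge l$.

(ii) If $l$ homogeneous linear constraints on $f$ force $\|f\|^2\le\cE(f)/(2s)$, then $N_G(s)\le l$.

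(iii) Let $\sT$ be a tree with root $o$ whose node depths sum to $W$. Then at most $\lfloor tW\rfloor$ homogeneous linear constraints force $\sum_{v\in\sT}(f(v)-f(o))^2\le\cE_\sT(f)/t$.
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from the Courant--Fischer theorem; for (i), note that an edge meets at most two of the supports. In (iii), the map from the edge increments of $f$ to $(f(v)-f(o))_v$ has squared Frobenius norm $W$. At most $\lfloor tW\rfloor$ of its squared singular values exceed $1/t$. Require the increments to be orthogonal to the corresponding right singular vectors.
\end{proof}

In a rooted forest, $\sT_v$ denotes the subtree formed by $v$ and its descendants. We write $GW(\nu)$ for a Galton--Watson tree with Poisson$(\nu)$ offspring. A $GW(1)$ tree has size $j$ with probability of order $j^{-3/2}$, and height at least $j$ with probability at most $C/j$. The cyclic representation used below is a standard device for counting subtrees. See, e.g., \cite{Janson2016}.

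\begin{lemma}
\label{le:forest}
Let $H$ be the union of a uniform random forest on $m$ labelled nodes with $m_0$ prescribed roots, and a fixed connected graph on these roots. There are absolute constants $k_1\ge4$ and $C$ such that, for each integer $k$ with $k_1\le k\le\min\{m/8,(m/m_0)^2\}$, with probability at least $1-Ck/m$,
$$
N_H(k^{-3/2})\le Cm/k\qquad\text{and}\qquad N_H(Ck^{-3/2})\ge m/(Ck).
$$
\end{lemma}

\begin{proof}
Order the children of each node at random, list the numbers of children in depth-first order, and apply a uniform cyclic shift. By the cycle lemma, the result is distributed as $m$ independent Poisson$(\nu)$ variables $\xi_i$ conditioned on having sum $m-m_0$. We take $\nu=1-m_0/m\ge1/2$. The subtree $\sT_i$ at position $i$ is coded by $\xi_i,\xi_{i+1},\ldots$, read cyclically until the partial sums of $\xi-1$ reach $-1$.

The law of any $l\le3m/4$ consecutive entries has a density with respect to the unconditioned law that is at most
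$$
{\max_x\PP\{\mathrm{Poisson}(\nu(m-l))=x\}\over\PP\{\mathrm{Poisson}(\nu m)=\nu m\}}\le C.
$$
We shall consider sums of terms $\phi_i=\phi(\sT_i)\ge0$, each determined by $2k$ consecutive entries. Each half of such a sum involves at most $3m/4$ entries. At the cost of a constant factor in the failure probability, we may thus treat each half as though the $\xi_i$ were an infinite independent sequence. Each $\sT_i$ is then a $GW(\nu)$ tree. Both $\{|\sT_0|>j\}$ and $\phi_01\{|\sT_0|\le j\}$ depend only on $\xi_0,\ldots,\xi_{j-1}$, so they are independent of $\phi_j$. In particular,
\begin{equation}
\label{eq:cov}
\mathrm{Cov}(\phi_0,\phi_j)\le\EE[\phi_0\phi_j;\ |\sT_0|>j].
\end{equation}

\paragraph{Upper bound.} Take $\phi(\sT)=|\sT|\wedge k$, so that $\EE\phi\le C\sqrt k$. The covariance in (\ref{eq:cov}) is zero for $j\ge k$. For $0\le j<k$ it is at most $k\,\PP\{|\sT|>j\}\EE\phi$. The variance of a half sum is thus at most $2mk(\EE\phi)^2\le Cmk^2$. By Chebyshev's inequality,
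$$
\sum_v(|\sT_v|\wedge k)\le Cm\sqrt k
$$
with probability at least $1-Ck/m$.

Extend the forest to a spanning tree of $H$, rooted at one of the prescribed roots. This increases the last sum by at most $m_0k\le m\sqrt k$. Repeatedly detach a minimal descendant subtree with at least $k$ nodes. The tree splits into at most $1+m/k$ pieces. A node $v$ that is not the root of its piece has at most $|\sT_v|\wedge k$ descendants in the piece, counting itself. Hence the depths within all the pieces sum to at most $Cm\sqrt k$. Require $f$ to vanish at the root of each piece, and apply Lemma \ref{le:det}(iii) to each piece with $t=2k^{-3/2}$. This uses at most $Cm/k$ constraints, and Lemma \ref{le:det}(ii) gives the claim.

\paragraph{Lower bound.} Let $h=\lfloor c_0\sqrt k\rfloor$, with $c_0$ small and then $k_1$ large. Call a node a \emph{fork} if it has exactly two children, each with a subtree of size in $[k/2,2k/3]$. Let $\phi(\sT)=1$ if $\sT$ has a fork $u$ at depth $h$ with $|\sT|-|\sT_u|<k/2$, and $\phi(\sT)=0$ otherwise. If $\phi(\sT)=1$, then $|\sT|<2k$, so $u$ is its only fork. Consequently $\phi(\sT_v)=0$ for every nonroot node $v$ of $\sT$. The subtrees counted by $\phi$ are therefore disjoint, and (\ref{eq:cov}) shows that distinct terms have nonpositive covariance.

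The root of a $GW(1)$ tree is a fork with probability at least $c/k$. By the many-to-one formula for Poisson offspring, $\EE\phi$ under $GW(1)$ is this probability times the probability that $h$ independent $GW(1)$ trees have fewer than $k/2$ nodes in total. By Markov's inequality applied to the sizes truncated at $k$, the second factor is at least $1-Ch/\sqrt k\ge1/2$. The likelihood ratio of $GW(\nu)$ to $GW(1)$ at a tree of size $j\le2k$ is
$$
\nu^{j-1}e^{(1-\nu)j}\ge e^{-(1-\nu)^2j}\ge e^{-2}.
$$
Hence $\EE\phi\ge c/k$ under $GW(\nu)$ as well. By Chebyshev's inequality, at least $cm/k$ subtrees are counted, with probability at least $1-Ck/m$.

On each such subtree, let $f(v)$ be the depth, within the subtree, of the last common ancestor of $v$ and the fork. Put $f=0$ elsewhere. Then $\cE(f)=h$ and $\|f\|^2\ge kh^2$, and Lemma \ref{le:det}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spec}]
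We drop the subscript $n$. Let $m_0$ be the size of the 2-core of $H$, or $1$ if $H$ is a tree. We use the following standard facts. See Chapter 5 of \cite{JLR2000}, \cite{LPW1994} and \cite{DKLP2011}.
\begin{itemize}
\item If $\ve n^{1/3}\to-\infty$, then $H$ is a tree whp. If $\ve n^{1/3}$ is bounded, then $m\asymp_pn^{2/3}$ and $m_0=O_p(n^{1/3})$.
\item In regime (b), $m=(2+o_p(1))\ve n$ and $m_0=(2+o_p(1))\ve^2n$.
\item In regime (c), $m=(\theta+o_p(1))n$, where $\theta>0$ solves $\theta=1-e^{-d\theta}$. The second largest component has $o_p(n)$ nodes.
\end{itemize}

\paragraph{Regime (a), and large $s$ in regime (b).} Given the node set of $H$ and its 2-core, the other edges form a uniform forest rooted at the core. If $H$ is a tree, root it at its smallest label. Fix $\delta\in(0,1/8]$ and put $k_\ast=\min\{\delta m,(m/m_0)^2\}$. If $k_\ast\ge k_1$, apply Lemma \ref{le:forest} to all $k=2^ik_1\le k_\ast$. By monotonicity and the bound $N_H\le m$, with probability at least $1-C\delta$,
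\begin{equation}
\label{eq:mid}
N_H(s)\le Cm(s\wedge1)^{2/3}\quad\text{and}\quad m(s\wedge1)^{2/3}\le CN_H(Cs)\qquad\text{for all }s\ge k_\ast^{-3/2}.
\end{equation}
In regime (a), $m/k_\ast=O_p(1)$. For $s\le k_\ast^{-3/2}$, both $N_H(s)$ and $1+ms^{2/3}$ lie between $1$ and $Cm/k_\ast$. If instead $k_\ast<k_1$, both profiles lie between $1$ and $1+k_1m/k_\ast$ everywhere. As $\delta$ is arbitrary, this proves (a). In regime (b), $k_\ast^{-3/2}\le2\ve^3$ whp, so (\ref{eq:mid}) covers all $s\ge2\ve^3$.

\paragraph{Small $s$ in regime (b).} Put $Q=\ve^3n$. We show that, for some $Y=O_p(1)$, whp and for all integers $\ell\ge1$,
\begin{equation}
\label{eq:tail}
N_H(c\ve^3/\ell^2)\le1+YQe^{-c\ell},\qquad N_H(C\ve^3/\ell^2)\ge cQe^{-C\ell}.
\end{equation}
Since $f_{m,2/3,\ve^3}(\ve^3/\ell^2)$ lies between $cQe^{-3\ell}$ and $CQe^{-\ell}$, the constants in the exponents can be absorbed by rescaling $s$. Then (\ref{eq:mid}) and (\ref{eq:tail}) give (b), the range $s\asymp\ve^3$ being covered by monotonicity.

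Let $\nu<1$ solve $\nu e^{-\nu}=de^{-d}$, and put $\gamma=1-\nu\sim\ve$. Theorem 2 of \cite{DKLP2011} states that any isomorphism-invariant property holding whp in the following model also holds whp for $H$.
\begin{enumerate}
\item Draw a certain random multigraph $\cK$ of minimum degree at least three, the kernel.
\item Replace its edges by paths of independent lengths $\Gamma$, where $\PP\{\Gamma>j\}=\nu^j$.
\item Attach an independent $GW(\nu)$ tree to every node.
\end{enumerate}
By Lemma 3.5 of that paper, whp $\cK$ has $(2+o(1))Q$ edges and conductance bounded below by an absolute constant. See also Lemma 2.2 of \cite{DLP2012}. We work in this model, conditionally on such a kernel. Bounds of the form $O_p(1)$ transfer to $H$, since they amount to whp bounds by every divergent sequence. By Cheeger's inequality,
\begin{equation}
\label{eq:poinc}
\sum_{u\in\cK}\deg_\cK(u)f(u)=0\quad\Longrightarrow\quad\sum_{u\in\cK}\deg_\cK(u)f(u)^2\le C\sum_{(u,v)\in E(\cK)}(f(u)-f(v))^2.
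\end{equation}

We cover the nodes by edge-disjoint rooted trees, called blocks. The block of a kernel node is its attached tree. The block of a kernel edge is rooted at one endpoint, and contains the interior of the path with the trees attached there. Put $\Gamma_B=1$ for the block of a node, and define
$$
\ell_B=\max\{\gamma\Gamma_B,\ \gamma\,\mathrm{height}(B),\ \gamma^2|B|\}.
$$
We claim that $\PP\{\ell_B>\ell\}\le Ce^{-c\ell}$ for $\ell\ge1$. First, $\Gamma_B\le\ell/(4\gamma)$ except with probability $Ce^{-\ell/4}$, so assume this bound. Next, conditioning on generation $\lfloor j/2\rfloor$ shows that a $GW(\nu)$ tree reaches height $j$ with probability at most $C\nu^{j/2}/j$. So one of the trees of $B$ reaches height $\ell/(2\gamma)$ with probability at most $Ce^{-\ell/4}$. Finally, let $x=\lfloor\ell/\gamma^2\rfloor$, so that $\Gamma_B\le\gamma x/2$. Exploring the first $x$ nodes of $\Gamma_B$ independent trees shows that $|B|>x$ has probability at most
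$$
\PP\{\mathrm{Poisson}(\nu x)>\nu x+\gamma x/2\}\le e^{-\gamma^2x/8}.
$$
This proves the claim.

Fix $\ell$, and call $B$ bad if $\ell_B>\ell$. Apply Lemma \ref{le:det}(iii) to every block with $t=\gamma^3/(2\ell^2)$. The depths in $B$ sum to at most $\ell_B^2/\gamma^3$. So this costs no constraint for a good block, and at most $\ell_B^2$ for a bad one. Also require $f$ to vanish at the kernel node, or at both ends of the kernel edge, of each bad block, and impose the constraint in (\ref{eq:poinc}). A kernel node $u$ is the root of at most $2\deg_\cK(u)$ blocks, so
$$
\|f\|^2\le{4\ell^2\over\gamma^3}\cE(f)+{4\ell\over\gamma^2}\sum_{u\in\cK}\deg_\cK(u)f(u)^2\le{C\ell^2\over\gamma^3}\cE(f).
$$
The last step uses (\ref{eq:poinc}). Bad edges contribute nothing to its right side, and by the Cauchy--Schwarz inequality a good edge contributes at most $\ell/\gamma$ times the energy of its path.

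The number of constraints is at most $1+Z_\ell$, where $Z_\ell=\sum_B(2+\ell_B^2)1\{\ell_B>\ell\}$. Since $\EE Z_\ell\le CQe^{-c\ell}$, the variable $Y=Q^{-1}\sum_\ell e^{c\ell/2}Z_\ell$ has bounded mean. Lemma \ref{le:det}(ii) now gives the first part of (\ref{eq:tail}).

For the second part, let $h=\lceil\ell/\gamma\rceil$. Call a kernel edge long if $\Gamma\ge3h$ and the trees at positions $h+1,\ldots,2h$ of its path have at least $h/(2\gamma)$ nodes in total. Given $\Gamma\ge3h$, this total has mean $h/\gamma$ and variance $h\nu/\gamma^3\le(h/\gamma)^2$. By the Paley--Zygmund inequality, edges are long independently with probability at least $\nu^{3h}/8\ge e^{-C_1\ell}$.

On a long edge, put $f=\min\{i,h,3h-i\}_+$ on the tree at position $i$, and put $f=0$ elsewhere. Then $\cE(f)=2h$ and $\|f\|^2\ge h^3/(2\gamma)$, so $\cE(f)\le4\gamma^3\ell^{-2}\|f\|^2$. There are $O(\log Q)$ values of $\ell$ with $e^{2C_1\ell}\le Q$, and for each of them the expected number of long edges is at least $\sqrt Q$. Chebyshev's inequality, a union bound and Lemma \ref{le:det}(i) give $N_H(8\gamma^3/\ell^2)\ge Qe^{-2C_1\ell}/2$ whp for all these $\ell$. For larger $\ell$ this bound is trivial. This proves (b).

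\paragraph{Regime (c): preliminaries.} Constants may now depend on $\liminf\ve$. Suppose first that $d\ge20\log n$. The matrix $L(G)$ is a sum of independent positive semidefinite matrices of norm at most $2$, and its mean is $dI$ on the orthogonal complement of the constants. The matrix Chernoff inequality \citep[Theorem 1.1]{Tropp2012} gives
$$
\PP\{\lambda_2\le d/2\}\le ne^{-d/16},\qquad\PP\{\lambda_n\ge2d\}\le n(e/4)^{d/2}.
$$
Since $ng_d(d/2)\le ne^{-0.15d}\le1$, the claims for both $G$ and $H$ follow.

From now on $d\le20\log n$, and $d$ is either bounded or divergent. Write $q=1-p$. Every node outside $H$ lies in a component of size at most $n/2$. If $d\to\infty$, counting spanning trees therefore gives
\begin{equation}
\label{eq:rest}
\EE(n-m)\le{n\over d}\sum_{k\le n/2}(ed)^ke^{-dk(1-k/n)}\le Cne^{-d}.
\end{equation}
Let $\Delta(t)$ be the number of nodes of $G$ with degree at most $t$. Chernoff's bound gives $\EE\Delta(t)\le e\,ng_d(t)$ for $1\le t\le d$. By (\ref{eq:growth}), the sum of $\Delta(t)/(ng_d(16t))$ over powers of two $t\in[1,d/16]$ has bounded mean. Hence, for some $Y=O_p(1)$,
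\begin{equation}
\label{eq:deg}
\Delta(t)\le Yng_d(32t)\qquad\text{for all }t\ge1.
\end{equation}

\paragraph{Regime (c): upper bound.} We count poorly expanding connected sets, in the spirit of \cite{FountoulakisReed2008}. Let $e(S)$ and $\partial(S)$ be the numbers of edges inside $S$ and leaving $S$. Call $S$ \emph{thin} if it is connected, $|S|\le0.6\theta n$ and $\partial(S)\le\tau e(S)$, where $\tau>0$ is chosen below.

Fix a set $S$ of size $k\le0.6\theta n$, and put $y=1-q^k$. It is connected with probability at most $y^{k-1}$. Indeed, this probability equals the probability that a given node reaches all others in the directed random graph on $S$. That event requires each of the other nodes to have an incoming edge, and these requirements are independent.

Let $z\in(0,1)$ and $\omega=z^{-\tau}$. Tilting the edge probability inside $S$ to $p\omega/(q+p\omega)\le\omega p$ gives
$$
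\EE[\omega^{e(S)};\ S\text{ connected}]\le e^{(\omega-1)dk}(\omega y)^{k-1}.
$$
The variable $\partial(S)$ is independent of the edges inside $S$, and $\EE z^{\partial(S)}\le q^{k(n-k)}e^{2zdk}$. A thin set has $z^{\partial(S)}\omega^{e(S)}\ge1$. Since $y\ge1/n$, the expected number of thin sets of size $k$ is at most
\begin{equation}
\label{eq:thin}
n\,\PP\{\Bin(n,y)=k\}\,e^{2(z+\omega-1)dk}.
\end{equation}
The binomial probability is at most $e^{-c_1dk}$ for some $c_1>0$. If $dk\ge4n$, it is at most $2^ne^{-0.4dk}\le e^{-0.2dk}$. If $dk<4n$, then $ny\ge dk/5$ and
$$
{ny\over k}\ge{1-e^{-0.6d\theta}\over0.6\theta}={1-(1-\theta)^{0.6}\over0.6\theta}\ge1+{\theta\over5},
$$
so Chernoff's bound applies. Choose $z$, and then $\tau$, so that $2(z+\omega-1)\le c_1/2$.

Let $B_j$ be the union of the thin sets of size at least $j$. By (\ref{eq:thin}), $\EE|B_j|\le Cne^{-c_1dj/4}$. As before, for $c_2=c_1/8$ and some $Y=O_p(1)$,
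\begin{equation}
\label{eq:Bj}
|B_j|\le Yne^{-c_2dj}\qquad\text{for all }j\ge1.
\end{equation}
Whp no thin set has more than $\log^2n$ nodes. The probability that some set of size $k\le\log^2n$ spans $2k$ or more edges is at most $\sum_{k\le\log^2n}(Cd^2k/n)^k=o(1)$. So whp every thin set has $e(S)\le2|S|$. Also, whp, $m/2\le0.6\theta n$.

On these events, take a nonempty connected $S\subset H\setminus B_j$ with $|S|\le m/2$. Either $\partial(S)>\tau e(S)$, or $S$ is thin, in which case $e(S)\le2j$ and $\partial(S)\ge1$. In both cases
$$
\partial(S)\ge(c/j)\sum_{v\in S}\deg(v).
$$
Summing over components extends this to disconnected $S$. Suppose that a function $f$ on $H$ vanishes on $B_j$ and has median zero. Cheeger's inequality, applied to its positive and negative parts, yields
$$
\cE(f)\ge2c_3j^{-2}\sum_v\deg(v)f(v)^2
$$
for some $c_3>0$. The sample median is continuous and odd, so every two-dimensional space of functions contains a nonzero function with median zero. Requiring $f$ to vanish also at the nodes of degree less than $t$, we obtain
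$$
N_H(c_3t/j^2)\le1+|B_j|+\#\{v\in H:\deg(v)<t\},\qquad j,t\ge1.
$$
For $s$ below a small constant, take $t=1$ and $j=\lfloor\sqrt{c_3/s}\rfloor$; the last term is then zero. For larger $s$, take $j=\lceil1/c_2\rceil$ and $t=\max\{1,j^2s/c_3\}$. In both cases (\ref{eq:deg}) and (\ref{eq:Bj}) give $N_H(s)\le1+O_p(1)\,ng_d(Cs)$, uniformly in $s$.

\paragraph{Regime (c): lower bound.} We need $ng_d(s)\le CN_H(Cs)$. Whp $\tr\,L(H)\le2dn$ and $m\ge cn$, so $N_H(Cd)\ge m/2$. This settles $s\ge d/32$, and all $s\ge1$ when $d$ is bounded.

Let $d\to\infty$, and let $t\in[1,d/16]$ be a power of two with $ng_d(t)\ge1$. Since $d^2/n\to0$, Stirling's formula and (\ref{eq:growth}) give
$$
\EE\Delta(16t)\ge n\,\PP\{\Bin(n-1,p)=16t\}\ge cd^{-1/2}ng_d(16t)\ge c\sqrt d\,ng_d(t).
$$
Two distinct indicators in $\Delta(16t)$ have covariance $pq\,\PP\{\Bin(n-2,p)=16t\}^2$. Hence $\mathrm{Var}\,\Delta\le\EE\Delta+(p/q)(\EE\Delta)^2$. By Chebyshev's inequality and a union bound over $O(\log d)$ values, whp $\Delta(16t)\ge2ng_d(t)$ for all such $t$. By (\ref{eq:rest}), $n-m\le ng_d(1)$ whp. Lemma \ref{le:det}(i), applied to indicators of single nodes, gives $N_H(32t)\ge ng_d(t)$. This is trivial when $ng_d(t)<1$, so all $s\ge1$ are settled.

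For small $s$ we use pendant paths, as the linear clusters in \cite{KKM2006} suggest. Fix a set $U$ of $\lfloor\delta n\rfloor$ nodes, where $\delta>0$ satisfies $(1-\delta)\liminf d>1$. Whp the largest component $H'$ of $G-U$ has at least $cn$ nodes and lies in $H$. Condition on $G-U$, with $|H'|\ge cn$. Let $W_j$ count the $j$-subsets of $U$ that induce a path and have exactly one outgoing edge, which ends in $H'$. For $2\le j\le\log n$,
$$
\EE W_j\ge\tfrac12(\delta n/2)^jp^j|H'|q^{jn}\ge ne^{-C_2dj}
$$
with a constant $C_2\ge1$. Two distinct overlapping sets cannot both be counted. For disjoint sets, the joint probability is $q^{-j^2}$ times the product of the probabilities. Hence $\mathrm{Var}\,W_j\le\EE W_j+Cpj^2(\EE W_j)^2$. It follows that whp $W_j\ge\EE W_j/2$ for all $j\ge2$ with $e^{2C_2dj}\le n$.

On each counted path, let $f$ be the distance to its node that carries the outgoing edge, and put $f=0$ elsewhere. Then $\cE(f)=j-1$ and $\|f\|^2\ge cj^3$. Thus
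$$
N_H(C/j^2)\ge\tfrac12ne^{-2C_2dj}\qquad\text{for all }j\ge2,
$$
the bound being trivial when $e^{2C_2dj}>n$. Taking $j=\lfloor1/(2C_2\sqrt s)\rfloor$ settles $s\le(4C_2)^{-2}$. The remaining $s<1$ follow from the case $s=1$ by monotonicity. This proves (c).

\paragraph{The whole graph.} If $ne^{-d}\to\infty$, the variance bound for $\Delta$, which also holds for $\Delta(0)$, shows that whp at least $ne^{-d}/2$ nodes are isolated. Thus $1+ne^{-d}=O_p(N_G(0))$ for every $p_n$. This proves the claim for bounded $d$, since $N_G\le n$. For $d\to\infty$, combine it with (c), (\ref{eq:rest}) and $N_H\le N_G\le N_H+n-m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:rate}]
By Proposition \ref{pr:profile}(i), we may use the profiles of Theorem \ref{th:spec}. Up to constants, the supremum defining $r^2$ can be evaluated separately for each summand. The claims for $G_n$ follow because $g_d(s)\le e^{-d}$ for $s<1$ and $g_d(s)=1$ for $s\ge d$, when $d\ge1$.

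The curves $\sqrt m\,s^{1/3}$ and $\eta^2/s$ cross at $s=(\eta^2/\sqrt m)^{3/4}$, with value $m^{3/8}\eta^{1/2}$. This gives the claim in regime (a). In regime (b), replace $m$ by $\ve n$. If $\eta\ge\eta_0$, the crossing has $s\ge\ve^3$, where the exponential factor lies in $[1/e,1]$. If $\eta\le\eta_0$, write the crossing of $\sqrt{f(s)}$ and $\eta^2/s$ as $s=\ve^3/\ell^2$. Then $\ell^{8/3}e^{\ell/2}=\eta_0^2/\eta^2$, so $\ell\asymp\log(e\eta_0/\eta)$. This gives (\ref{eq:rateH}). When $\ve\asymp1$, we have $1+ng_d\approx1+f_{n,2/3,\sigma}$ for any fixed $\sigma\in(0,1]$, and the same calculation applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sub}]
Let $\tilde N=1+ng_d$, so that $N_{H_n}\approx\tilde N$.

(i) Here $\tilde N(b^2/4)\le2$ and $\tilde N(1)\ge ed\to\infty$. So whp $H_n$, and hence $G_n$, has an eigenvalue $s\asymp_p1$. Theorem \ref{th:tmax} applies to $G_n$ with $\rho\asymp_p\sqrt n(\log n)^{-3/2}$. The profile $1+ne^{-d}+ng_d$ is at most $n^{1-c}$ at $d/2$. Therefore
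$$
r_{G_n}^2(s\rho)=O_p\left(n^{(1-c)/2}+s\rho/d\right)=O_p(\rho/\log n).
$$

(ii) Here $\tilde N(d^2/\log^2n)=2$ and $\tilde N(4d^2/\log^2n)>\sqrt n$. So whp $H_n$ has an eigenvalue $s\asymp_p(\log n)^{-2}$. Theorem \ref{th:tmax} applies to $H_n$ with $\rho\asymp_p\sqrt n(\log n)^{-5/2}$. By (\ref{eq:rateH}), $r_{H_n}^2(s\rho)\asymp_ps\rho(\log\log n)^2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Write $N=N_G$.

\paragraph{Upper bounds.} Let $x_j=1+\log\min\{R_j,j,J+1-j\}$. Then $\log(1/(\alpha\pi_j))\le Cx_j$, and $x_j\le k_j$ because $k_j\ge2^{j-1}$. The bound $\chi^2_{k,e^{-x}}\le k+2\sqrt{kx}+2x$ of \cite{LaurentMassart2000} shows that the $j$th threshold is at most $k_j+C\sqrt{k_jx_j}$. The statistic $\|P_j\bX\|^2$ has mean $k_j+\|P_j\bmu\|^2$ and variance $2k_j+4\|P_j\bmu\|^2$. By Chebyshev's inequality, $\beta(\varphi_\ast;\bmu)\le\beta_0$ as soon as
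\begin{equation}
\label{eq:suff}
\|P_j\bmu\|^2\ge C\sqrt{k_jx_j}\qquad\text{for some }j.
\end{equation}
Let $\bmu\in\Theta_G(\eta^2)$, and let $s>0$ lie in the $j$th tier. Then $N(s)\le k_j<2N(s)$, and $\|P_j\bmu\|^2\ge\|\bmu\|^2-\eta^2/s$. Also $j\le2+\log_2(N(s)/K)$ and $J+1-j\le2+\log_2(n/N(s))$. This proves (ii).

For (i), put $a=\cA(G)$, $\eta^2=\bmu^\top L\bmu$ and $x=2r_G^2(\eta^2)$. Let $s=\eta^2/(ax)$ lie in the $j$th tier. Then $\|P_j\bmu\|^2\ge\|\bmu\|^2-ax$, and this also holds when $\eta=0$. Every $s_i$ with $u_i\le u_j$ is $(a,u_j)$-flat, so $R_j\le M_N(a,u_j)\le e^{u_j}$. Hence $x_j\le2u_j$. By (\ref{eq:inv}),
$$
k_jx_j\le4N(s_j)u_j=4a^2N(as_j)\le4a^2N(\eta^2/x)<4a^2x^2.
$$
Thus (\ref{eq:suff}) holds once $\|\bmu\|^2\ge Cax$, and $\Pi(\varphi_\ast;G)\le Ca$.

\paragraph{Lower bound.} If $\cA(G)\ge2$, let $a=\cA(G)-1$, and choose $u\ge1$ with $M_N(a,u)>e^u$. Keep every second tier among those with a flat point. This gives $(a,u)$-flat points $t_1,\ldots,t_M$, with $M\ge e^u/3$, whose counts $n_i=N(t_i)$ satisfy $n_{i+1}\ge2n_i$. If $\cA(G)=1$, the same holds with $a=u=M=1$ and $t_1=0$. In both cases $a\ge\cA(G)/2$.

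The sets $I_i=\{k:n_i/2<k\le n_i\}$ are disjoint, and $|I_i|\ge n_i/2$. Let $\zeta=1-\alpha-\beta_0$ and $\rho_i=\zeta\sqrt{un_i}$. Draw $i$ uniformly from $\{1,\ldots,M\}$, and set
$$
\bmu=(\rho_i/|I_i|)^{1/2}\sum_{k\in I_i}\pm\bw_k,
$$
with independent fair signs. Under $H_0$, the likelihood ratios for different $i$ are independent and have mean one. The $i$th has second moment
$$
[\cosh(\rho_i/|I_i|)]^{|I_i|}\le\exp(\rho_i^2/n_i)=e^{\zeta^2u}.
$$
The $\chi^2$ divergence of the mixture from the null is therefore at most $3e^{-u}(e^{\zeta^2u}-1)\le3\zeta^2$, and the total variation distance is less than $\zeta$. So every $\alpha$-level test $\Psi$ has $\beta(\Psi;\bmu)>\beta_0$ at some $\bmu$ in the support of the prior.

For the corresponding $i$, we have $\|\bmu\|^2=\rho_i$ and $\eta^2:=\bmu^\top L\bmu\le t_i\rho_i$. Put $x=2\sqrt{un_i}/a$. Then $\eta^2/x\le at_i$, so flatness gives $N(\eta^2/x)\le un_i/a^2<x^2$. By (\ref{eq:inv}), $r_G^2(\eta^2)<x$. Hence
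$$
\Pi(\Psi;G)\ge\rho_i/x=\zeta a/2\ge\zeta\cA(G)/4.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tmax}]
Work in an eigenbasis with $\bw=\bw_i$. Then $T_\lambda(\bX)=\sum_kh_k(X_k^2-1)$, where $h$ is the unit vector with $h_k\propto(1+\lambda\lambda_k)^{-1}$. Its entries are positive and nonincreasing, so $h_k\le k^{-1/2}$ and $\sum_kh_kk^{-1/2}\ge\sum_kh_k^2=1$. At least $n/2$ eigenvalues are at most $2\bar d$, and for each of them $h_k\ge h_is/(2\bar d)$. Hence $h_i\le3\bar d/(s\sqrt n)$ for every $\lambda$.

Let $\delta=(1-\alpha-\beta_0)/4$, $t=\delta/\sqrt{1+\log n}$ and $\bZ\sim N(0,I)$. Shrink the noise slightly by putting $Z_k'=(1-tk^{-1/2})^{1/2}Z_k$. The Kullback--Leibler divergence of the law of $\bZ'$ from that of $\bZ$ is at most $\sum_kt^2/(2k)\le\delta^2/2$. So the two laws are within $\delta$ in total variation.

By the strong law of large numbers, the infimum of the running averages of independent $\chi^2_1$ variables is almost surely positive. Thus there are constants $c_1,C_1$, depending only on $\delta$, such that with probability at least $1-\alpha-2\delta$,
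$$
T_{\max}(\bZ)\le q_\alpha,\qquad|Z_i|\le C_1,\qquad\sum_{k\le j}Z_k^2\ge c_1j\quad\text{for all }j\le n.
$$
On this event, summation by parts gives $\sum_kh_kk^{-1/2}Z_k^2\ge c_1$. Since $\rho\ge1$, for every $\lambda$ we obtain
$$
T_\lambda(\sqrt\rho\,\bw+\bZ')\le T_\lambda(\bZ)-c_1t+(1+2C_1)\rho h_i\le q_\alpha,
$$
provided the constant $c$ in the definition of $\rho$ is small enough. Replacing $\bZ'$ by $\bZ$ changes the acceptance probability by at most $\delta$. Therefore $\beta(\varphi_T;\sqrt\rho\,\bw)\ge1-\alpha-3\delta>\beta_0$.
\end{proof}

\end{document}
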